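\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\ks}{k_\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\GD}{\Gamma_{\mathrm D}}
\newcommand{\GN}{\Gamma_{\mathrm N}}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\dd}{\,\mathrm d}

\title[Viscoelastic well-posedness by time reversal]{Well-posedness of a dissipative three-kernel viscoelastic model by time reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the well-posedness results of Kaltenbacher, Khristenko, Nikoli\'c, Rajendran, and Wohlmuth for a viscoelastic wave equation with three memory kernels, under their positivity conditions. The stress kernel $\ks$ may be absolutely continuous with $\ks(0)\ne-1$. For zero initial velocity, it may also be $t^{-\gamma}$, $0<\gamma<1$, times an absolutely continuous function that is nonzero at the origin. One argument covers both cases. The time-integrated equation is governed by a convolution operator that is injective by the energy estimate and symmetric under time reversal. Its range is therefore dense, and existence follows.
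\end{abstract}

\maketitle

\section{Introduction}

Polymers and soft tissues remember their deformation history, so waves in such media are modeled by equations with convolution terms in time. When the stress has a memory of its own, as in the fractional Zener law, one of these terms acts on the acceleration. Kaltenbacher, Khristenko, Nikoli\'c, Rajendran, and Wohlmuth~\cite{KKNRW} use a model of this type to identify memory kernels from measurements. Their main analytical result is its well-posedness under two positivity conditions on the kernels. It has two parts: \cite[Proposition~3.1]{KKNRW} for a regular stress kernel $\ks$, and \cite[Proposition~3.2]{KKNRW} for a singular one with zero initial velocity.

In this work, we obtain both parts from a single argument. Three integrations in time turn the problem into an equation for a bounded convolution operator $S$. The energy estimate, which we need only for functions that are regular in time, shows that $S$ is injective. Up to a reversal of time, $S$ is its own adjoint, so its range is dense. Regular solutions thus exist for a dense set of data, and the same estimate yields all other solutions as limits of Cauchy sequences. This replaces the eigenfunction basis, the two semi-discrete Volterra systems, the weak compactness argument, and the special test function for uniqueness in~\cite{KKNRW}. Tauberian theorems are not needed either.

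The proof also gives continuity in time in the energy space, and it does not require $\ks$ to be monotone. In the singular case, we take two conventions from the proofs in~\cite{KKNRW}. First, $\ks\sim t^{-\gamma}$ means that $t^\gamma\ks$ is regular and nonzero at the origin; absolute continuity suffices here. Second, the initial conditions include $(u+\ks*u_t)_t(0)=0$, without which uniqueness fails. Details are given in Remarks~\ref{rem:hyp} and~\ref{rem:ic}.

The closest earlier proofs are the Galerkin arguments in~\cite{KKNRW} and its predecessors \cite{OS,Saedpanah}. For the abstract theory of such equations, we refer to \cite{Dafermos,Pruss}. Frequency-domain methods \cite{BDES,Trostorff} impose conditions on the transforms of kernels given on a half-line, whereas positivity is here assumed only on a bounded interval. History-space semigroups, recently applied to singular memory in \cite{GS,ZL}, rely on pointwise sign conditions on the kernels.

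The ingredients of our proof are known, and the contribution lies in combining them. The energy multiplier is that of~\cite{KKNRW}. Integrated formulations and their symmetry in the convolution pairing come from the variational principles of Gurtin~\cite{Gurtin}, Leitman~\cite{Leitman}, and Tonti~\cite{Tonti}; the same symmetry is used in \cite[Section~4]{KKNRW} to derive the adjoint problem. Deducing existence from an energy inequality and a dense range is a classical method for hyperbolic equations; see \cite{Friedrichs,Ladyzhenskaya}.

We proceed as follows. Section~\ref{sec:setup} contains the model, the assumptions, and two elementary lemmas. In Section~\ref{sec:analysis}, we prove well-posedness and then read off the regularity specific to each type of kernel. The appendix verifies a standard bound for fractional integrals.

\section{Modeling and problem setup}\label{sec:setup}

This section recalls the model of~\cite{KKNRW} and puts it in operator form. Let $T>0$, and let $\Omega\subset\R^d$, $d\in\{1,2,3\}$, be a bounded Lipschitz domain whose boundary is split into $\GD$ and $\GN$. We write $\eps(u)=\frac12(\nabla u+\nabla u^T)$ for the strain of a displacement $u$, and $(k*v)(t)=\int_0^tk(t-s)v(s)\dd s$.

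\subsection{The viscoelastic wave model}
The stress $\sigma$ obeys the law $\sigma+(\ks*\sigma)_t=\Sigma(u)$, where
\[
\Sigma(u)=\mathbb C\eps(u)+k_\eps*\mathbb A\eps(u_t)+k_{\tr\eps}*\mathbb I\tr\eps(u_t).
\]
Eliminating $\sigma$ from the momentum balance and from the traction condition $\sigma n=h$ leads to
\begin{equation}\label{ibvp}
\left\{\begin{aligned}
&\rho u_{tt}+\rho(\ks*u_{tt})_t-\operatorname{div}\Sigma(u)=g&&\text{in }\Omega\times(0,T),\\
&u=0&&\text{on }\GD\times(0,T),\\
&\Sigma(u)n=\tilde h:=h+(\ks*h)_t&&\text{on }\GN\times(0,T),\\
&(u,u_t)|_{t=0}=(u_0,u_1)&&\text{in }\Omega.
\end{aligned}\right.
\end{equation}

\subsection*{Assumptions on the medium, kernels, and data}
The density $\rho\in L^\infty(\Omega)$ has a positive lower bound. The fourth-order tensors $\mathbb C$ and $\mathbb A$ are constant and act as symmetric operators on symmetric matrices, with $\mathbb C$ positive definite. The three kernels belong to $L^1(0,T)$. With
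\[
\mathbb D=k_\eps\mathbb A-\ks\mathbb C+k_{\tr\eps}\,\mathbb I\tr,
\]
we assume the positivity conditions of~\cite{KKNRW}: there are $\underline\gamma,\delta>0$ such that
\begin{equation}\label{pos}
\int_0^t(\mathbb D*y):(\ks*y)_t\dd s\ge0,\qquad
\int_0^t(\mathbb D*y):y\dd s\ge\underline\gamma\|y\|_{H^{-\delta}(0,t)}^2
\end{equation}
for all $t\in(0,T]$ and all symmetric-matrix-valued $y\in W^{1,1}(0,T)$. Here and below, $H^{-s}$ is the dual of $H^s_0$. The data satisfy
\begin{gather*}
u_0\in V:=\{v\in H^1(\Omega)^d:\ v=0\text{ on }\GD\},\qquad u_1\in H:=L^2(\Omega)^d,\\
g\in L^1(0,T;H),\qquad \tilde h\in W^{1,1}(0,T;H^{-1/2}(\GN)^d),
\end{gather*}
and $\cN$ denotes the sum of these four norms. Finally, one of the following holds.
\begin{itemize}
\item[(R)] \emph{Regular case:} $\ks\in W^{1,1}(0,T)$ and $\ks(0)\ne-1$. We then set $\gamma=0$.
\item[(S)] \emph{Singular case:} $\ks(t)=t^{-\gamma}\kappa(t)$ with $0<\gamma<1$, $\kappa\in W^{1,1}(0,T)$, and $\kappa(0)\ne0$. In addition, $u_1=0$.
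\end{itemize}

\begin{remark}\label{rem:hyp}
In \cite[Proposition~3.1]{KKNRW}, the kernel $\ks\in W^{1,1}(0,T)$ is decreasing and bounded below by a constant greater than $-1$, so (R) holds. In \cite[Proposition~3.2]{KKNRW}, the hypothesis is written as $\ks\sim t^{-\gamma}$, and integrability excludes $\gamma=1$. The proof there specifies this relation to mean that the factor $\kappa$ is Lipschitz with $\kappa(0)\neq0$, so (S) holds. It also imposes a smallness condition on an auxiliary kernel, which we do not need. We make no claim about kernels for which only the limit of $t^\gamma\ks(t)$ at zero is known.

The Dirichlet condition on $u_0$ is left implicit in~\cite{KKNRW}. It is necessary, since a function that is bounded in $V$ and continuous in $H$ takes all its values in $V$.
\end{remark}

\subsection{Notation and theoretical preliminaries}
We abbreviate $L^p(0,T;X)$ to $L^p(X)$, $C([0,T];X)$ to $C(X)$, and so on. Constants hidden in $\lesssim$ depend only on the domain, $T$, the medium, and the kernels. Let $J^\alpha$ be convolution with $g_\alpha(t)=t^{\alpha-1}/\Gamma(\alpha)$, and let $J^0$ be the identity. Thus $J=J^1$ is integration from $0$. We set
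\[
a=1+\ks,\qquad\text{so that}\qquad (a*v)_t=v+(\ks*v)_t.
\]

We give $H$ the inner product $\int_\Omega\rho\,v\cdot\tilde v\dd x$ and use it to form the dense embeddings $V\subset H\subset V^*$. In particular, our $u_{tt}\in V^*$ is the functional denoted by $\rho u_{tt}$ in~\cite{KKNRW}. Define symmetric operators from $V$ to $V^*$ by
\[
\langle Av,\tilde v\rangle=\int_\Omega\mathbb C\eps(v):\eps(\tilde v)\dd x,\qquad
\langle D(t)v,\tilde v\rangle=\int_\Omega\mathbb D(t)\eps(v):\eps(\tilde v)\dd x,
\]
and $K=D+\ks A$. Korn's second inequality on Lipschitz domains~\cite{Nitsche} gives
\begin{equation}\label{korn}
\|v\|_V^2\lesssim\langle Av,v\rangle+\|v\|_H^2,\qquad v\in V.
\end{equation}
For $v\in W^{1,1}(V)$, we apply \eqref{pos} to the coefficients of $\eps(v)$ in any orthonormal basis of $L^2(\Omega)$ and sum, which gives
\begin{equation}\label{diss}
\int_0^t\langle D*v,(a*v)_t\rangle\dd s\ge\underline\gamma\|\eps(v)\|^2_{H^{-\delta}(0,t;L^2(\Omega))}.
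\end{equation}
Right-hand sides and energies will be measured in the spaces
\[
\cF=L^1(H)+W^{1,1}(V^*),\qquad Z=\{z\in C(V)\cap C^1(H):\ z(0)=0\}.
\]
The norm of $G\in\cF$ is the infimum of $\|f\|_{L^1(H)}+\|b\|_{W^{1,1}(V^*)}$ over all splittings $G=f+b$, and $\|z\|_Z=\|z\|_{C(V)}+\|z_t\|_{C(H)}$.

The variational form of \eqref{ibvp}, which is equation (3.2) in~\cite{KKNRW}, now reads
\begin{equation}\label{weak}
Lu:=(a*u_{tt})_t+Au+K*u_t=F,
\end{equation}
where $\langle F,v\rangle=\int_\Omega g\cdot v\dd x+\langle\tilde h,v\rangle_{\GN}$. By the trace theorem, $\|F\|_\cF\lesssim\cN$. Put $w=u-u_0$. The identities
\[
K*u_t=(K*w)_t,\qquad a*u_{tt}=\bigl(a*(w-tu_1)\bigr)_{tt}
\]
hold for smooth $u$ with the given initial values, and they define the left-hand sides as distributions in general. Integrating \eqref{weak} three times leads to
\begin{equation}\label{int}
Sw:=a*w+J^3Aw+J^2(K*w)=J^3(F-Au_0)+a*(tu_1).
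\end{equation}
We call $u\in L^2(V)$ a \emph{weak solution} if \eqref{int} holds. Propositions~\ref{prop:reg} and~\ref{prop:sing} will confirm the equivalence with the differential formulation.

\subsection*{Auxiliary results}
Let $\mathcal M$ be the commutative algebra of operators $v\mapsto cv+q*v$ with $c\in\R$ and $q\in L^1(0,T)$. Its elements are bounded on $L^p(X)$ and $C(X)$. They commute with $J$ and are therefore bounded on $Z$ as well. The first lemma is the classical reduction of an Abel equation to one of the second kind; cf.~\cite{GV}.

\begin{lemma}\label{lem:R}
Under \textup{(R)} or \textup{(S)}, there is $M\in\mathcal M$ such that $R:=J^\gamma M\in\mathcal M$ satisfies $R(a*v)=Jv$ for all integrable $v$.
\end{lemma}

\begin{proof}
The function $p=J^\gamma a$ lies in $W^{1,1}(0,T)$ and has $p(0)\ne0$. Under (R), this is the hypothesis. Under (S), it follows from
\[
p(t)=g_{1+\gamma}(t)+\frac1{\Gamma(\gamma)}\int_0^1(1-s)^{\gamma-1}s^{-\gamma}\kappa(ts)\dd s,
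\]
because the functions $t\mapsto\kappa(ts)$, $0<s<1$, are uniformly bounded in $W^{1,1}(0,T)$. Hence
\[
J^\gamma(a*v)=p*v=p(0)Jv+p'*Jv.
\]
Take for $M$ the inverse of $v\mapsto p(0)v+p'*v$. It exists in $\mathcal M$ by a Neumann series: the norm $\int_0^Te^{-\lambda t}|q(t)|\dd t$ is submultiplicative under convolution, and for $q=p'$ it is less than $|p(0)|$ when $\lambda$ is large.
\end{proof}

\begin{lemma}\label{lem:dense}
The space $JL^2(V^*)$ is dense in $\cF$.
\end{lemma}

\begin{proof}
It contains $C_c^\infty(0,T;H)$, so its closure contains $L^1(H)$. In particular, the closure contains the constant functions with values in $H$, and hence those with values in $V^*$. It also contains $JL^1(V^*)$, and every $b\in W^{1,1}(V^*)$ equals $b(0)+Jb_t$.
\end{proof}

\section{Analysis of the nonlocal viscoelastic equation}\label{sec:analysis}

We begin with existence, uniqueness, and the energy bound, which are common to both types of kernel.

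\begin{proposition}\label{prop:main}
Let the assumptions of Section~\ref{sec:setup} hold, with either \textup{(R)} or \textup{(S)}. Then \eqref{ibvp} has exactly one weak solution $u$. It belongs to $C(V)\cap C^1(H)$, takes the initial values $(u_0,u_1)$, and satisfies
\begin{equation}\label{est}
\|u_t\|_{C(H)}^2+\|u\|_{C(V)}^2+\underline\gamma\|\eps(u_t)\|^2_{H^{-\delta}(0,t;L^2(\Omega))}\lesssim\cN^2,\qquad 0<t\le T.
\end{equation}
Moreover, $u=u_0+Rz$ for some $z\in Z$ with $\|z\|_Z\lesssim\cN$.
\end{proposition}

\begin{proof}
We work with the functions
\begin{equation}\label{trial}
w=t\xi+J^3\phi,\qquad \xi\in V,\quad\phi\in L^2(V).
\end{equation}
Under (S), we allow only $\xi=0$ and omit all terms containing $\xi$. By the definitions of $L$ and $S$,
\begin{equation}\label{LS}
Lw=L(t\xi)+S\phi,\qquad Sw=J^3Lw+a*(t\xi),
\end{equation}
where $L(t\xi)=tA\xi+(JK)\xi$ belongs to $W^{1,1}(V^*)\subset\cF$.

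\medskip\noindent\emph{Energy analysis.}
Let $w$ be as in \eqref{trial}, and suppose that $Lw=f+b$ with $f\in L^1(H)$ and $b\in W^{1,1}(V^*)$. Following~\cite{KKNRW}, set $z=w+\ks*w_t=a*w_t$. Then $w=Rz$ by Lemma~\ref{lem:R}. Furthermore, $z\in W^{2,1}(V)$, with $z(0)=0$, $z_t(0)=a(0)\xi$, and $z_{tt}=a'\xi+a*\phi$. Since $Aw+K*w_t=Az+D*w_t$, we have
\[
z_{tt}+Az+D*w_t=f+a'\xi+b.
\]
We test with $z_t=(a*w_t)_t$, use \eqref{diss}, and integrate the term with $b$ by parts:
\begin{multline*}
\tfrac12\|z_t(t)\|_H^2+\tfrac12\langle Az(t),z(t)\rangle+\underline\gamma\|\eps(w_t)\|^2_{H^{-\delta}(0,t;L^2(\Omega))}\\
\le\tfrac12\|a(0)\xi\|_H^2+\int_0^t(f+a'\xi,z_t)_H\dd s+\langle b(t),z(t)\rangle-\int_0^t\langle b_t,z\rangle\dd s.
\end{multline*}
With $Q=\|\xi\|_H+\|f\|_{L^1(H)}+\|b\|_{W^{1,1}(V^*)}$, the right-hand side is $\lesssim Q^2+Q\|z\|_Z$. By \eqref{korn} and $\|z\|_{C(H)}\le T\|z_t\|_{C(H)}$, the supremum of the left-hand side over $t$ controls $\|z\|_Z^2$. Thus $\|z\|_Z\lesssim Q$, and taking the infimum over the splittings of $Lw$ gives
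\begin{equation}\label{apriori}
\|z\|_Z+\sup_{0<t\le T}\|\eps(w_t)\|_{H^{-\delta}(0,t;L^2(\Omega))}\lesssim\|\xi\|_H+\|Lw\|_\cF.
\end{equation}

\medskip\noindent\emph{Uniqueness.}
If $\phi\in L^2(V)$ and $S\phi=0$, then $w=J^3\phi$ satisfies $Lw=0$. By \eqref{apriori}, $z=0$, so $w=Rz=0$ and $\phi=0$. Hence $S$ is injective, and \eqref{int} has at most one solution.

\medskip\noindent\emph{Density of the range.}
The bounded operator $S\colon L^2(V)\to L^2(V^*)$ is convolution with the integrable kernel $\Lambda(t)=a(t)I+\frac12t^2A+(J^2K)(t)$, where $I\colon V\to V^*$ is the embedding. Each $\Lambda(t)$ is symmetric, so
\[
\int_0^T\langle(S\phi)(t),\psi(T-t)\rangle\dd t
=\iint_{\substack{s,\tau>0\\ s+\tau<T}}\langle\Lambda(T-s-\tau)\phi(s),\psi(\tau)\rangle\dd s\dd\tau
\]
is symmetric in $\phi,\psi\in L^2(V)$. If it vanishes for all $\phi$, then $S\psi=0$, and so $\psi=0$. The range of $S$ is therefore dense in $L^2(V^*)$. If $S\phi_n\to G$ in $L^2(V^*)$, then $SJ\phi_n=JS\phi_n\to JG$ in $\cF$. By Lemma~\ref{lem:dense}, the range of $S$ contains a dense subset of $\cF$.

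\medskip\noindent\emph{Existence.}
Choose $\xi_n\in V$ with $\xi_n\to u_1$ in $H$, and then $\phi_n\in L^2(V)$ with
\[
\|S\phi_n-(F-Au_0-L(t\xi_n))\|_\cF\le1/n.
\]
The functions $w_n=t\xi_n+J^3\phi_n$ satisfy $Lw_n\to F-Au_0$ in $\cF$. Applying \eqref{apriori} to $w_n-w_m$ shows that $z_n=a*(w_n)_t$ converges in $Z$ to some $z$. Hence $w_n=Rz_n$ converges in $Z$ to $w:=Rz$, and $w(0)=0$, $w_t(0)=u_1$. The second identity in \eqref{LS} becomes \eqref{int} in the limit, so $u=u_0+w$ is a weak solution.

The sequence $\eps((w_n)_t)$ is also Cauchy in $H^{-\delta}(0,t;L^2(\Omega))$, and its distributional limit is $\eps(u_t)$. Thus \eqref{apriori} passes to the limit. Together with $\|w\|_Z\lesssim\|z\|_Z$, it yields the stated bounds.
\end{proof}

The remaining assertions of \cite[Proposition~3.1]{KKNRW} can now be read off from the equation. The last one holds without the condition $u_1=0$ imposed there.

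\begin{proposition}\label{prop:reg}
In the setting of Proposition~\ref{prop:main}, assume \textup{(R)} and $\mathbb D\in W^{1,1}(0,T)$. Then the weak solution is the unique element of
\[
U=\{u\in L^\infty(V):\ u_t\in L^\infty(H),\ u_{tt}\in L^1(V^*)\}
\]
that has initial values $(u_0,u_1)$ and satisfies \eqref{weak} in $V^*$ for almost every $t$. If $g\in L^\infty(H)$, then $u_{tt}\in L^\infty(V^*)$.
\end{proposition}

\begin{proof}
The kernel $K=D+\ks A$ is now absolutely continuous, so $(K*w)_t=K(0)w+K'*w$ lies in $C(V^*)$. Hence $G=F-Au-(K*w)_t$ belongs to $L^1(V^*)$, and to $L^\infty(V^*)$ if $g\in L^\infty(H)$. Equation \eqref{int} says that $a*(w-tu_1)=J^3G$. Applying $R$ and differentiating three times gives $u_{tt}=RG$, which proves both regularity claims. It also gives $a*u_{tt}=JG$, whose derivative is \eqref{weak}.

Conversely, for any solution in $U$, the functions $a*u_{tt}$ and $K*w$ are absolutely continuous and vanish at zero. Three integrations of \eqref{weak} therefore give \eqref{int}, and uniqueness follows.
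\end{proof}

For a singular kernel, the additional regularity in \cite[Proposition~3.2]{KKNRW} comes from the factor $J^\gamma$ in $R$.

\begin{proposition}\label{prop:sing}
In the setting of Proposition~\ref{prop:main}, assume \textup{(S)}. Then, besides \eqref{est}, the weak solution satisfies
\begin{equation}\label{estS}
\|u_t\|_{H^{\gamma-1}(0,T;V)}^2+\|u_{tt}\|_{H^{\gamma-1}(0,T;H)}^2\lesssim\cN^2.
\end{equation}
It is the only $u\in L^\infty(V)$ that solves \eqref{weak} in the sense of distributions on $(0,T)$ with
\begin{equation}\label{ic}
(u+\ks*u_t)(0)=u_0,\qquad(u+\ks*u_t)_t(0)=0.
\end{equation}
\end{proposition}

\begin{proof}
From $u=u_0+J^\gamma Mz$ and $z(0)=0$ we get $u_t=(J^\gamma Mz)_t$ and $u_{tt}=(J^\gamma Mz_t)_t$. Lemma~\ref{lem:frac}, applied to $Mz\in C(V)$ and $Mz_t\in C(H)$, gives \eqref{estS}.

For any $u\in L^\infty(V)$, the functions $a*w$ and $K*w$ are continuous and vanish at zero, and \eqref{weak} reads
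\[
\bigl((a*w)_{tt}+K*w\bigr)_t=F-Au\in L^1(V^*).
\]
If this holds in distributions, the bracket is absolutely continuous, and the identity holds almost everywhere. In particular, $(a*w)_t=u+\ks*u_t-u_0$ lies in $C^1(V^*)$, so \eqref{ic} is meaningful. The identity together with \eqref{ic} is then equivalent to $a*w+J^2(K*w)=J^3(F-Au)$, which is \eqref{int}.
\end{proof}

\begin{remark}\label{rem:ic}
The second condition in \eqref{ic} is not displayed in \cite[Proposition~3.2]{KKNRW}, but it is used in the uniqueness argument there. It cannot be dropped. Indeed, under (S) the operator $R$ is convolution with some $r\in L^1(0,T)$. For $0\ne\xi\in V$, the function $w^0=R(t\xi)=(J^2r)\xi$ has $w^0(0)=w^0_t(0)=0$ and $(a*w^0)_t=t\xi$. On $(0,T)$, therefore,
\[
Lw^0=Aw^0+K*w^0_t\in W^{1,1}(V^*).
\]
The proof of Proposition~\ref{prop:main} applies to any $F\in\cF$. Let $w$ be the weak solution with $F=Lw^0$ and zero initial data. Then $v=w^0-w$ solves $Lv=0$ on $(0,T)$ with $v(0)=v_t(0)=0$. Since $v\in RZ$, it also has the regularity in \eqref{estS}. Yet $(v+\ks*v_t)_t(0)=\xi$, so $v\neq0$.
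\end{remark}

\appendix
\section{An auxiliary inequality}

The following mapping property is standard. We include a proof that also covers $\gamma=\frac12$, where extension by zero is unbounded on $H_0^{1-\gamma}(0,T)$.

\begin{lemma}\label{lem:frac}
Let $X$ be a Hilbert space and $0<\gamma<1$. Then
\[
\|(J^\gamma y)_t\|_{H^{\gamma-1}(0,T;X)}\lesssim\|y\|_{C(X)},\qquad y\in C(X).
\]
\end{lemma}

\begin{proof}
Extend $y$ by zero, and set $f=(g_\gamma*y)_t$ on $\R$. Its Fourier transform is $(i\omega)^{1-\gamma}\widehat y$, so $\|f\|_{H^{\gamma-1}(\R;X)}\le\|y\|_{L^2(X)}$. Also, $f=0$ for $t<0$, and $\|f(t)\|_X\le g_\gamma(t-T)\|y\|_{C(X)}$ for $t>T$.

Given $\varphi\in C_c^\infty(0,T;X)$, even reflection at both endpoints and a fixed cutoff produce an extension $\tilde\varphi\in C_c^\infty(-T,2T;X)$. It vanishes near $0$ and $T$ and satisfies $\|\tilde\varphi\|_{H^{1-\gamma}(\R;X)}\lesssim\|\varphi\|_{H^{1-\gamma}(0,T;X)}$. We have
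\[
\langle f,\varphi\rangle=\langle f,\tilde\varphi\rangle-\int_T^{2T}(f,\tilde\varphi)_X\dd t.
\]
Both terms are $\lesssim\|y\|_{C(X)}\|\varphi\|_{H^{1-\gamma}(0,T;X)}$ in absolute value. For the first, this is the Fourier bound. For the second, it follows from H\"older's inequality, since $g_\gamma\in L^{2/(2-\gamma)}(0,T)$ and $H^{1-\gamma}(\R;X)\subset L^{2/\gamma}(\R;X)$.
\end{proof}

\end{document}
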